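# The price of the next question: Logical semantic entropy for queries that arrive one at a time

Claude

*Autonomous unpublished manuscript*

**Lastras et al. showed that a sender can often enable a receiver to prove a query with fewer bits than it takes to send either the query or her own knowledge. We ask how much of this saving survives when queries arrive one at a time. For zero-error communication, shared background knowledge, and queries that do not depend on the messages, we express the total cost as a maximum over one variable. This value is asymptotically achievable for every distribution with the given expected kernel sizes, and it is optimal for i.i.d. kernels. In the i.i.d. model it has three consequences. First, ordering the queries from strongest to weakest is always cheapest. Second, if the queries together exclude at least as many assignments as the sender's statement admits, then $k$ equally strong queries served one at a time cost as much as $k\log k$ served together, up to $o(1)$ per admitted assignment. Third, suppose each equally strong query excludes that many on its own, and their number is unknown. For nondecreasing $N_k$, the cost of $N_k$ batched queries can be matched at every time $k$, up to a uniform $O(1)$ per admitted assignment, if and only if $\sum_k(\log k)/N_k$ converges.**

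In Plato's *Phaedrus*, Socrates complains that a written speech cannot take questions: whatever the reader asks, it repeats itself. A teacher can do better, but she faces a decision that the author of a speech does not. Should she answer only the question in front of her, or say more now so as to say less later?

The theory of Lastras et al. [1, 2] (see also [3]) makes this decision precise. Alice knows a logic statement, and Bob must be equipped to prove one of its consequences. The cheapest message generally lets him prove more than was required, an effect they call *Less is More*. With one query, the surplus is a side effect. With several, it can pay for later answers.

**From one query to many.** The general framework for encoding data as it arrives is sequential source coding, introduced by Viswanathan and Berger [4] and extended by Ma and Ishwar [5]. It contains successive refinement [6] as a special case. It expresses the least total rate as a minimum of mutual information over causal test channels. That minimum is known explicitly for some sources, notably Gauss–Markov ones, and is otherwise approached through implicit backward recursions and dynamic programming [7, 8]. Our problem is a zero-error instance of this framework, and our coding theorem uses standard tools. What is new is the explicit solution and the laws that follow from it.

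Data structures for yes/no lists [9] obey a similar constraint, but there the measured resource is memory. Pagh, Segev and Wieder [10] found a $\log\log$ overhead per key for filters of unknown size by following a chain of nested supersets. We also follow such a chain, although our set is fixed and our overhead appears even when the number of queries is known. Recent logic-based theories [11, 12] study other fidelity criteria. To our knowledge, the cost of a sequence of queries in the model of [1] has not been determined before.

**Our contribution.** We determine this cost and recover the limit of [1] as the case of one query. We then show how quickly the saving disappears, which order of queries is best, and what it costs not to know when the queries will end.

## Mathematical setup

We use propositional logic on $m$ variables, with $n=2^m$ assignments. The *kernel* $\kappa(\mathtt S)$ of a statement is the set of assignments that satisfy it. Entailment $\vdash$ is inclusion of kernels, and every set of assignments is a kernel. Only these two properties are used. Logarithms are natural, so one bit costs $\log2$.

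**Initial meeting.** Alice and Bob agree on a protocol and may share random bits, independent of all statements. Alice then learns $\mathtt S$. Both learn a background statement $\mathtt R$, with $\mathtt S\vdash\mathtt R$.

**Arrival of queries.** At stage $i=1,\dots,k$, Alice alone is shown a query $\mathtt Q_i$ with $\mathtt S\vdash\mathtt Q_i$. The queries are drawn in advance, so they do not depend on the conversation.

**Communication and deduction.** Each stage is a prefix-free exchange of bits, in either direction. At its end, and before the next query is shown, Bob must produce a statement $\hat{\mathtt S}_i$ such that, with probability one,
$$\mathtt S\vdash\hat{\mathtt S}_i\vdash\mathtt Q_i .$$
Let $L_k$ be the expected cost of the first $k$ stages, divided by $n$.

**Probabilistic model.** Put $A=\kappa(\mathtt S)$ and $W_i=\kappa(\mathtt R\wedge\mathtt Q_1\wedge\dots\wedge\mathtt Q_i)\setminus A$. Write
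$$a=\frac{\mathbb E|A|}{n},\qquad c_i=\frac{\mathbb E|W_i|}{n},\qquad \theta_i=\frac{c_i}{c_{i-1}},\qquad b_i=c_{i-1}-c_i,\qquad b=c_0-c_k .$$
We assume that $a>0$ and $c_0>c_1>\dots>c_k>0$. A small $\theta_i$ means a *strong* query. In the notation of [1], $a=p_s$, $c_0=p_r-p_s$ and $b=p_r-p_q$, where $p_q$ refers to the conjunction of $\mathtt R$ and all the queries.

Lower bounds are for the *i.i.d. model*. Each assignment independently lies in $A$ with probability $a$, in $W_0$ with probability $c_0$, and outside $\kappa(\mathtt R)$ otherwise. Then $\kappa(\mathtt Q_i)=A\cup(W_0\cap G_i)$, where $G_i$ contains each assignment with probability $\theta_i$, independently of everything else. Each statement is a fixed function of its kernel.

## Overview of results

The logical semantic entropy of [1] is
$$\Lambda(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b}.$$
Serving all queries in one batch costs $\Lambda(a,b)$, and sending all of Alice's knowledge costs $\Lambda(a,c_0)$. To locate the sequential cost between them, we attach to each query the map
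$$F_\theta(x)=\Big(\frac x\theta\Big)^{\theta}\Big(\frac{1-x}{1-\theta}\Big)^{1-\theta}\quad(0<x\le\theta),\qquad F_\theta(x)=1\quad(x\ge\theta).$$
Composing these maps defines the *online logical semantic entropy*
$$\Lambda^{\rm on}=\Lambda(a,c_0)+\max_{0<x<1}\Big\{a\log(1-x)+c_0\log\big(F_{\theta_1}\circ\dots\circ F_{\theta_k}\big)(x)\Big\}.\tag{1}$$

**Theorem 1.** *For every distribution with parameters $a,c_0,\dots,c_k$, there is a deterministic protocol, in which only Alice speaks, with $L_k\le\Lambda^{\rm on}+O(km/2^m)$. The implied constant is absolute. In the i.i.d. model, every protocol has $L_k\ge\Lambda^{\rm on}$.*

For $k=1$, the maximum is at $x=c_1/(a+c_0)$ and (1) equals $\Lambda(a,b)$. All proofs are in the supplementary text.

**Solution architecture.** Bob keeps a shrinking set that contains $A$. At each stage Alice removes the assignments that violate the new query. She also removes a random fraction of the remaining assignments outside $A$. She describes the resulting set by its position in a shared list of random subsets. The optimal fractions are read from the orbit of the maximizing $x$ in (1).

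**The $k\log k$ law.** Take an assignment of $W_0$ that some query excludes, and consider the first stage at which this happens. The entropy of that stage is
$$\eta=\sum_{i=1}^k\frac{b_i}{b}\log\frac{b}{b_i}.$$
This single number nearly determines the price of sequential arrival. Put $\Theta=c_k/c_0=\theta_1\cdots\theta_k$.

**Theorem 2.** *Suppose that $a\le b$.*

*(i) If $\eta\ge2$, then, with an absolute implied constant,*
$$\Lambda^{\rm on}=\Lambda\big(a,\,c_0(1-\Theta^{\eta})\big)+O\Big(a\,\frac{\log\eta}{\eta}\Big).$$

*(ii) If all $\theta_i$ equal $\theta$ and $k\ge21$, then, with an absolute implied constant,*
$$\Lambda^{\rm on}=B(k\log k)+O\Big(a\,\frac{\log\log k}{\log k}\Big),\qquad\text{where } B(N)=\Lambda\big(a,\,c_0(1-\theta^N)\big).$$

*(iii) If $a,c_0,c_k$ are fixed and $\eta\to\infty$, then $\Lambda(a,c_0)-\Lambda^{\rm on}$ lies between two positive constant multiples of $e^{-\eta b/c_k}$.*

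For integer $N$, $B(N)$ is the cost of serving $N$ independent queries of strength $\theta$ in one batch. This is the sense in which $k$ queries in sequence are worth $k\log k$ together. While $b\eta$ is small compared with $c_0$, part (i) gives an overhead over the batch cost of $\log\eta+O(1)$ for each assignment in Alice's kernel.

Part (iii) shows that Less is More does not survive fine subdivision. Reveal a fixed query with $a\le b$ in $k$ installments that exclude equal shares. The saving over sending everything then decays as
$$k^{-(p_r-p_q)/(p_q-p_s)}.$$

**The cost of short sight.** Alice might simply use the optimal one-query code at every stage, taking Bob's current set as the background. This can be worse than optimal by an unbounded factor. If every $b_i$ equals $a$, it costs $(\tfrac12+o(1))\,a\log^2k$, whereas $\Lambda^{\rm on}=(1+o(1))\,a\log k$.

**Strongest first.** In the i.i.d. model, reordering the queries permutes the $\theta_i$. The batch cost ignores the order, but the maps $F_\theta$ do not commute.

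**Theorem 3.** *Fix $a$, $c_0$ and a multiset of values $\theta_i\in(0,1)$. Exchanging two adjacent values with $\theta_i>\theta_{i+1}$ strictly decreases $\Lambda^{\rm on}$. Hence the order $\theta_1\le\dots\le\theta_k$ is the unique cheapest one, and its reverse is the unique most expensive one.*

The best order therefore does not depend on how much Alice or Bob knows.

**Not knowing when to stop.** The protocol of Theorem 1 is tuned to $k$. Now let the i.i.d. model continue indefinitely with all $\theta_i=\theta$, and require one protocol to be good at every stage. Call a sequence $1\le N_1\le N_2\le\cdots$ *attainable* if there is a constant $C$ with the following property. For all $a,c_0,\theta$ with $a\le(1-\theta)c_0$, there are protocols, one for each $m$, such that
$$\limsup_{m\to\infty}L_k\le B(N_k)+Ca\qquad\text{for every }k .$$

**Theorem 4.** *A sequence $1\le N_1\le N_2\le\cdots$ is attainable if and only if*
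$$\sum_{k\ge1}\frac{\log k}{N_k}<\infty .$$

Thus $N_k$ of order $k\log^2k$ is not attainable, while order $k\log^{2+\delta}k$ is attainable for every $\delta>0$. To first order, an unknown horizon doubles the overhead per assignment from $\log\log k$ to $2\log\log k$.

## Implications and next steps

The gain from deduction depends on when the queries become known, as well as on what they say. When the overhead is $\log\log k$ per assignment, the loss is mild, but attaining it requires Alice to plan ahead.

Three questions remain outside our results. The upper bound does not cover an examiner who chooses queries after seeing Bob's current statement. We have assumed that Alice knows $\mathtt R$. Finally, our codes search exponentially long lists, and we give no efficient construction or experiments.

## Supplementary text

### Elementary facts

Let $h$ be the binary entropy, and let
$$D(\theta\|x)=-h(\theta)-\theta\log x-(1-\theta)\log(1-x)$$
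be the binary relative entropy. Then $F_\theta(x)=e^{-D(\theta\|x)}$ for $x\le\theta$. The function $F_\theta(x)$ is nondecreasing in $x$ and nonincreasing in $\theta$.

The function $\Lambda$ is symmetric, homogeneous and concave, with $\Lambda(y,0)=0$ and $\partial_z\Lambda(y,z)=\log(1+y/z)$. Direct calculation gives
$$\Lambda(y,z)=\inf_{0<x<1}\{-y\log(1-x)-z\log x\},\tag{S1}$$
$$\Lambda(y+z,w)+\Lambda(y,z)=\Lambda(y,z+w)+\Lambda(z,w),\tag{S2}$$
$$y\log\frac{ez}{y}\le\Lambda(y,z)\le y\log\frac{e(y+z)}{y}.\tag{S3}$$
For $y,z>0$, the infimum in (S1) is attained at $x=z/(y+z)$.

If $Z\subseteq V$ are random finite sets, then
$$H(Z\mid V)\le\Lambda\big(\mathbb E|Z|,\ \mathbb E|V\setminus Z|\big).\tag{S4}$$
To see this, bound the entropy by the cross entropy with the law $(1-x)^{|Z|}x^{|V\setminus Z|}$ on subsets of $V$, and apply (S1).

### Schedules

A *schedule* is a sequence $u$ with $u_0=c_0$ and $0\le u_i\le\theta_iu_{i-1}$. The number $u_i$ will be the expected normalized size of Bob's set outside $A$. Define
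$$\Phi_\theta(u,v)=\Lambda\big((1-\theta)u,\ \theta u\big)-\Lambda\big((1-\theta)u,\ \theta u-v\big),$$
$$\Gamma_k(u)=\Lambda(a,c_0)-\Lambda(a,u_k)+\sum_{i=1}^k\Phi_{\theta_i}(u_{i-1},u_i).$$
Two applications of (S2) show that the increment $\gamma_i=\Gamma_i-\Gamma_{i-1}$ is
$$\gamma_i=\Lambda(a+u_i,\ u_{i-1}-u_i)-\Lambda(u_i,\ \theta_iu_{i-1}-u_i).\tag{S5}$$

**Proposition 1.** *(a) For every schedule and every distribution with the given parameters, there is a protocol with shared randomness, in which only Alice speaks, such that $L_k\le\Gamma_k(u)+O(km/n)$ for all $k$.*

*(b) In the i.i.d. model, for every protocol there is a schedule such that $L_k\ge\Gamma_k(u)$ for all $k$.*

*Proof of (a).* We use rejection sampling against shared randomness, a standard device in channel simulation [14]. Bob's set after stage $i$ is $K_i$, starting from $K_0=\kappa(\mathtt R)$. Put $U_i=K_i\setminus A$.

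If $u_{i-1}=0$, then $K_{i-1}=A$ almost surely and nothing is sent. Otherwise, let $s_i=u_i/(\theta_iu_{i-1})$ and $w=|U_{i-1}\cap\kappa(\mathtt Q_i)|$. Alice draws $v\sim\mathrm{Binomial}(w,s_i)$ and sends $|A|+v$ in $m+1$ bits. The shared randomness supplies independent uniform subsets of $K_{i-1}$ of that size. Alice sends the index $J$ of the first one that contains $A$ and lies in $\kappa(\mathtt Q_i)$. This subset is $K_i$, and Bob outputs a statement with that kernel.

Given $v$, the set $U_i$ is a uniform $v$-subset of $U_{i-1}\cap\kappa(\mathtt Q_i)$. So each element of the latter set is retained independently with probability $s_i$. By induction, given all the statements, each element of $W_i$ lies in $U_i$ with probability $s_1\cdots s_i=u_i/c_i$. Hence $\mathbb E|U_i|=nu_i$ and $\mathbb Ew=n\theta_iu_{i-1}$.

Given the past, the statements and $v$, the index $J$ is geometric with mean
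$$\binom{|K_{i-1}|}{|A|+v}\Big/\binom wv\le2^n .$$
Elias's code [13] uses at most $\log_2J+2\log_2(1+\log_2J)+1$ bits. By Jensen's inequality, the stage costs at most
$$\mathbb E\log\binom{|K_{i-1}|}{|K_i|}-\mathbb E\log\binom wv+O(m).$$
Since $\log\binom{y+z}{y}\le\Lambda(y,z)$ and $\Lambda$ is concave, the first term is at most $n\Lambda(a+u_i,u_{i-1}-u_i)$.

For fixed $w$, computing the entropy of the retained set in two ways gives $w\,h(s_i)=H(v)+\mathbb E\log\binom wv$. As $H(v)\le\log(n+1)$, we get
$$\mathbb E\log\binom wv\ge n\Lambda(u_i,\theta_iu_{i-1}-u_i)-\log(n+1).$$
By (S5), the stage costs at most $n\gamma_i+O(m)$.

*Proof of (b).* Treat all randomness $\omega$ of the protocol as shared. Put $K_0=\kappa(\mathtt R)$, $K_i=K_{i-1}\cap\kappa(\hat{\mathtt S}_i)$, $U_i=K_i\setminus A$ and $u_i=\mathbb E|U_i|/n$. Correctness gives $A\subseteq K_i$ and $U_i\subseteq U_{i-1}\cap G_i$. The set $G_i$ is independent of $(A,K_0,\dots,K_{i-1})$, so $u$ is a schedule.

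Let $\Pi$ be the transcript of the first $k$ stages. Write $\mathbf G=(G_1,\dots,G_k)$ and $\mathbf K=(K_1,\dots,K_k)$. The transcript is prefix-free given $(K_0,\omega)$, and $(\Pi,K_0,\omega)$ determines $\mathbf K$. Since $\omega$ is independent of the statements,
$$nL_k\ge H(\Pi\mid K_0,\omega)\ge I(A,\mathbf G;\mathbf K\mid K_0)=I(A;\mathbf K\mid K_0)+I(\mathbf G;\mathbf K\mid A,K_0).$$
We have $H(A\mid K_0)=n\Lambda(a,c_0)$, and (S4) gives $H(A\mid K_k)\le n\Lambda(a,u_k)$. So the first term is at least $n\Lambda(a,c_0)-n\Lambda(a,u_k)$.

Put $Z_i=U_{i-1}\setminus G_i$. By the chain rule, the second term is at least
$$\sum_{i=1}^k I(Z_i;K_i\mid A,K_0,\dots,K_{i-1}).$$
By independence, $H(Z_i\mid A,K_0,\dots,K_{i-1})=nu_{i-1}h(\theta_i)$. Moreover, $Z_i\subseteq U_{i-1}\setminus U_i$ and $\mathbb E|Z_i|=n(1-\theta_i)u_{i-1}$. So (S4) gives
$$H(Z_i\mid A,K_0,\dots,K_i)\le n\Lambda\big((1-\theta_i)u_{i-1},\ \theta_iu_{i-1}-u_i\big).$$
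The $i$th summand is therefore at least $n\Phi_{\theta_i}(u_{i-1},u_i)$. ∎

### Proof of Theorem 1

We show that $\min_u\Gamma_k(u)=\Lambda^{\rm on}$. Let $\psi(x)$ be the expression in braces in (1). The *orbit* of $x$ is the sequence $x_k=x$, $x_{i-1}=F_{\theta_i}(x_i)$. Thus $\psi(x)=a\log(1-x_k)+c_0\log x_0$.

For $0<x\le\theta$, (S1) gives
$$\Phi_\theta(u,v)\ge u\log F_\theta(x)-v\log x,\tag{S6}$$
with equality when $v/u=(\theta-x)/(1-x)$. For $\theta<x\le1$, the inequality follows from the case $x=\theta$.

Apply (S6) at $x_i$ to the $i$th term of $\Gamma_k$. The sum telescopes to $c_0\log x_0-u_k\log x_k$. Also, by (S1),
$$-\Lambda(a,u_k)\ge a\log(1-x_k)+u_k\log x_k .\tag{S7}$$
Hence $\Gamma_k(u)\ge\Lambda(a,c_0)+\psi(x)$ for every schedule and every $x$.

For the reverse inequality, note that $F_\theta$ is continuously differentiable. Its logarithmic derivative $xF_\theta'(x)/F_\theta(x)$ equals $(\theta-x)/(1-x)$ for $x<\theta$, and is zero otherwise. The function $\psi$ tends to $-\infty$ at both endpoints, so it has an interior maximizer $x$. Let $r_i$ be the logarithmic derivative of $F_{\theta_i}$ at $x_i$. The equation $\psi'(x)=0$ reads
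$$c_0r_1\cdots r_k=\frac{ax}{1-x}.$$
In particular, every $r_i$ is positive, so
$$x_i<\theta_i\quad(1\le i\le k)\qquad\text{on the orbit of any maximizer.}\tag{S8}$$
Since $r_i<\theta_i$, the sequence $u_i=c_0r_1\cdots r_i$ is a schedule. It gives equality in every use of (S6). It gives equality in (S7) because $x=u_k/(a+u_k)$.

Proposition 1 now yields both bounds. There are finitely many tuples of kernels, so almost every value of the random bits makes the protocol correct on all tuples of positive probability. Fixing such a value with at most average cost gives a deterministic protocol. ∎

### Proof of Theorem 2

Consider an orbit with $x_i\le\theta_i$ for all $i\ge1$. Then
$$c_{i-1}\log x_{i-1}=\Lambda(b_i,c_i)+c_i\log x_i+b_i\log(1-x_i).$$
Repeated use of (S2) gives $\sum_i\Lambda(b_i,c_i)=\Lambda(b,c_k)+b\eta$. Summing over $i$,
$$c_0\log x_0=\Lambda(b,c_k)+b\eta+c_k\log x_k+\sum_ib_i\log(1-x_i).\tag{S9}$$
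For $x\le\theta$ we have $F_\theta(x)\ge(x/\theta)^\theta\ge x/\theta$. Hence $x_k\le x_i\le c_i/c_0$.

**Lower bound.** Each $F_\theta$ maps $(0,\theta]$ onto $(0,1]$, so there is such an orbit with $x_0=1$. Since $1-x_i\ge(b_1+\dots+b_i)/c_0$,
$$\sum_ib_i\log(1-x_i)\ge\int_0^b\log\frac y{c_0}\,dy=b\log\frac b{c_0}-b .$$
Substituting in (S9) gives $x_k\le\Theta e^{-(\eta-1)b/c_k}$. Put $g=\log(1/\Theta)$, so that $b/c_0\le g\le b/c_k$. For $\eta\ge1$, and with no restriction on $a$, evaluating (1) at $x_k$ gives
$$\Lambda^{\rm on}-\Lambda(a,c_0)\ \ge\ a\log\big(1-\Theta e^{-(\eta-1)b/c_k}\big)\ \ge\ a\log(1-\Theta^\eta).\tag{S10}$$

**Upper bound.** We claim that, when $a\le b$,
$$0<\xi\le\Theta^2\ \text{ and }\ c_0D(\Theta\|\xi)\ge b\eta\quad\Longrightarrow\quad\Lambda^{\rm on}-\Lambda(a,c_0)\le a\log(1-\xi).\tag{S11}$$
Let $x$ maximize $\psi$. If $x\ge\xi$, the claim follows from $x_0\le1$.

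Suppose that $x<\xi$. By (S8), identity (S9) applies. Using $x_i\ge x$, it gives
$$\psi(x)\le a\log(1-x)+b\eta-c_0D(\Theta\|x).$$
The right side is a constant plus $(a+b)\log(1-x)+c_k\log x$. It increases up to
$$\frac{c_k}{a+c_0}\ge\frac{\Theta}{2-\Theta}\ge\Theta^2 .$$
So it is at most its value at $\xi$, which proves the claim.

**Part (i).** We first show that
$$\Lambda^{\rm on}=\Lambda(a,c_0)+a\log(1-\Theta^\eta)+O\Big(a\frac{\log\eta}{\eta}\Big).\tag{S12}$$
The lower bound is (S10). If $g\ge(\log\eta)/\eta$, then $\Theta^\eta\le1/\eta$, and the upper bound follows from $\Lambda^{\rm on}\le\Lambda(a,c_0)$.

Otherwise $g<(\log\eta)/\eta\le1/e$. Put $\lambda=1+(\eta+\log4\eta)/\Theta$. Then $\eta\le\lambda\le4\eta$ and $\lambda=\eta+O(\log\eta)$. Using $g\ge1-\Theta$ and $1-\Theta^\lambda\le\lambda(1-\Theta)$,
$$D(\Theta\|\Theta^\lambda)=\Theta(\lambda-1)g-(1-\Theta)\log\frac{1-\Theta^\lambda}{1-\Theta}\ge(1-\Theta)\big[\Theta(\lambda-1)-\log\lambda\big]\ge(1-\Theta)\eta .$$
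Thus (S11) applies with $\xi=\Theta^\lambda$. Concavity gives $1-\Theta^\lambda\le(\lambda/\eta)(1-\Theta^\eta)$, and (S12) follows.

Now put $b^*=c_0(1-\Theta^\eta)$. Then
$$\Lambda(a,b^*)-\Lambda(a,c_0)-a\log\frac{b^*}{c_0}=\int_{b^*}^{c_0}\Big[\frac ay-\log\Big(1+\frac ay\Big)\Big]dy .$$
The integral is nonnegative and at most
$$\frac{a^2}{2}\Big(\frac1{b^*}-\frac1{c_0}\Big)=\frac{a^2}{2c_0(e^{g\eta}-1)}\le\frac{a^2}{2b\eta}\le\frac a{2\eta}.$$
Together with (S12), this proves (i).

**Part (ii).** If $\theta\ge1-1/k$, then $\theta^{k-1}\ge1/e$, so every $b_i/b$ is at most $e/k$. Hence $2\le\log k-1\le\eta\le\log k$. Part (i) compares $\Lambda^{\rm on}$ with $B(k\eta)$. Since $\partial_z\Lambda(a,z)\le a/z$,
$$0\le B(k\log k)-B(k\eta)\le a\log\frac{\log k}{\eta}=O\Big(\frac a{\log k}\Big).$$

If $\theta<1-1/k$, then $\theta^{k\log k}\le1/k$, so $B(k\log k)=\Lambda(a,c_0)-O(a/k)$. By (1), $\Lambda^{\rm on}$ is at least its value at $\theta=1-1/k$. There $\Theta^\eta\le e/k$, so (S10) gives $\Lambda^{\rm on}=\Lambda(a,c_0)-O(a/k)$ as well.

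**Part (iii).** The first inequality in (S10) bounds the saving from above. To bound it from below, take $\xi=\exp\big(-(b\eta+\Lambda(b,c_k))/c_k\big)$. Then
$$c_0D(\Theta\|\xi)\ge-\Lambda(b,c_k)-c_k\log\xi=b\eta,$$
and $\xi\le\Theta^2$ for large $\eta$. By (S11), the saving is at least $a\xi$. ∎

**The short-sighted schedule.** Put $t_i=u_i/c_i$. By the one-query case of the proof of Theorem 1, the minimum of $\gamma_i$ over $u_i$ is $\Lambda(a,t_{i-1}b_i)$. It is attained at $s_i=a/(a+t_{i-1}b_i)$, so $1/t_i=1/t_{i-1}+b_i/a$.

When all $b_i=a$, this gives $t_i=1/(i+1)$ and a total cost of
$$a\sum_{i=1}^k\Lambda(1,1/i)=a\big(\tfrac12\log^2k+O(\log k)\big).$$
In the same case, $\eta=\log k$ and $ak=b\le b^*\le ak\log k$. Theorem 2(i) and (S3) then give $\Lambda^{\rm on}=a\big(\log k+O(\log\log k)\big)$.

### Proof of Theorem 3

Fix $x\in(0,1)$ and put $\sigma(t)=e^{-D(t\|x)}$ for $x\le t\le1$. This is a decreasing bijection of $[x,1]$ onto itself, so it has a unique fixed point $\tau$. Differentiation gives
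$$-\frac{\sigma'(t)}{\sigma(t)}=\log\frac{t(1-x)}{x(1-t)}=\frac1{1-t}\log\frac{t\,\sigma(t)}{x}.\tag{S13}$$

**Lemma 1.** *We have $\sigma(\sigma(t))>t$ for $\tau<t<1$, and $\sigma(\sigma(t))<t$ for $x<t<\tau$.*

*Proof.* We first exclude cycles of length two. Suppose that $x<z<y<1$, with $\sigma(y)=z$ and $\sigma(z)=y$. Let $X,Y,Z$ be the odds $x/(1-x)$, $y/(1-y)$, $z/(1-z)$, and put $\mu=\log(yz/x)$. By (S13),
$$\log(Y/X)=\mu(1+Y),\qquad\log(Z/X)=\mu(1+Z).$$
Thus $\mu=\log(Y/Z)/(Y-Z)$. The logarithmic mean is at least the geometric mean, so $0<\mu\le1/\sqrt{YZ}$. In particular, $\mu Z<1$. Now
$$\Big(1+\frac1Y\Big)\Big(1+\frac1Z\Big)-e^{-\mu}=\frac{1-x}{yz}=\frac{e^{-\mu}}X=\frac{e^{\mu Z}}Z .$$
Since $e^{-\mu}\le1-\mu+\mu^2/2$ and $\mu^2\le1/(YZ)$, the left side is strictly greater than $1/Y+1/Z+\mu$. Since $e^w\le1+w+w^2$ on $[0,1]$, the right side is at most
$$\frac1Z+\mu+\mu^2Z\le\frac1Z+\mu+\frac1Y .$$
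This is a contradiction.

Therefore $\sigma(\sigma(t))-t$ has constant sign on $(\tau,1)$. As $\delta\downarrow0$, we have $\sigma(1-\delta)=x+O(\delta\log(1/\delta))$ and $\sigma(x+\delta)=1-O(\delta^2)$. Hence $\sigma(\sigma(1-\delta))=1-o(\delta)$, and the sign is positive. Applying the decreasing map $\sigma$ to this inequality gives the assertion on $(x,\tau)$. ∎

**Lemma 2.** *If $0<\alpha<\beta<1$ and $0<x\le1$, then $F_\alpha(F_\beta(x))\le F_\beta(F_\alpha(x))$. The inequality is strict whenever the left side is less than $1$.*

*Proof.* If the right side is $1$, both assertions are immediate. Otherwise $x<\alpha$ and $\sigma(\alpha)<\beta$, with $\sigma$ as above. For $x<t<1$, define
$$M(t)=\frac1{1-t}\Big[h(t)+\log\frac{1-x}{1-\sigma(t)}\Big].$$
Expanding the relative entropies gives, for all $s,t\in(x,1)$,
$$D(s\|\sigma(t))-D(t\|\sigma(s))=(1-s)(1-t)\big[M(t)-M(s)\big].\tag{S14}$$
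Write $\sigma=\sigma(t)$. Using $h(t)+(1-t)h'(t)=-\log t$ and (S13),
$$(1-t)^2M'(t)=-\log t+\log\frac{1-x}{1-\sigma}-\frac{\sigma}{1-\sigma}\log\frac{t\sigma}x=\frac1{1-\sigma}\log\frac{\sigma(\sigma(t))}t .$$
By Lemma 1, $M$ is strictly increasing on $[\tau,1)$. We claim that $M(\beta)>M(\alpha)$ and $\sigma(\beta)<\alpha$.

If $\alpha\ge\tau$, both claims follow from monotonicity. If $\alpha<\tau$, put $\beta'=\sigma(\alpha)$, so that $\tau<\beta'<\beta$. In (S14) with $(s,t)=(\alpha,\beta')$, the second relative entropy vanishes. Hence $M(\alpha)\le M(\beta')<M(\beta)$. Lemma 1 also gives $\sigma(\beta)<\sigma(\sigma(\alpha))<\alpha$.

In both cases, (S14) yields
$$F_\alpha(F_\beta(x))=e^{-D(\alpha\|\sigma(\beta))}<e^{-D(\beta\|\sigma(\alpha))}=F_\beta(F_\alpha(x)).\qquad∎$$

To prove the theorem, suppose that $\theta_i>\theta_{i+1}$, and let $x$ maximize $\psi$ for the *exchanged* order. By (S8), its orbit in that order has $x_{i-1}<1$. By Lemma 2, the original order produces a strictly larger value of $x_{i-1}$ from the same $x$. By (S8) again, each remaining map is strictly increasing at the corresponding orbit point. So the original order produces a strictly larger $x_0$, and hence a strictly larger $\psi(x)$. ∎

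### Proof of Theorem 4

Put $\varepsilon=1-\theta$. In this section, implied constants may depend on the sequence $(N_k)$, but not on $a,c_0,\theta$ or $k$.

**Sufficiency.** Assume that the series converges, and put $y_k=N_k+k$. Monotonicity gives $k/N_k\le\sum_{i\le k}1/N_i=O(1)$, so $y_k=O(N_k)$. Also,
$$\sum_k\frac{\log(1+y_k)}{y_k}<\infty .\tag{S15}$$
Indeed, the $k$th term is at most $\log(1+k^2)/N_k$ if $y_k\le k^2$, and at most $\log(1+k^2)/k^2$ otherwise.

Let $k^*$ be the first index with $\varepsilon y_{k^*}\ge1$. Use the schedule
$$u_k=\frac{\theta^ka}{\varepsilon y_k}\quad(1\le k<k^*),\qquad u_k=0\quad(k\ge k^*).$$
Before stage $k^*$, its retention probabilities are $s_1=a/(\varepsilon c_0y_1)\le1/2$ and $s_i=y_{i-1}/y_i$. Applying (S1) with $x=1-s_i$ to the first term of (S5) gives
$$\gamma_i\le a\log\frac1{s_i}+\varepsilon u_{i-1}\log\frac1{1-s_i}.$$
For $i=1$, the last term is at most $2\varepsilon c_0s_1\le a$. For $i\ge2$, it is at most $a\log(1+y_{i-1})/y_{i-1}$, because $y_i-y_{i-1}\ge1$. By (S15),
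$$\Gamma_k\le a\log(\varepsilon c_0y_k/a)+O(a)\qquad(k<k^*).$$

Stage $k^*$ costs $\Lambda(a,u_{k^*-1})$, and later stages cost nothing. By (S3), this cost is at most $a\log\big(2e/(\varepsilon y_{k^*-1})\big)$ if $k^*\ge2$, and at most $a\log(2ec_0/a)$ if $k^*=1$. So, for every $k$,
$$\Gamma_k\le a\log\frac{c_0\min\{1,\varepsilon y_k\}}a+O(a).$$
Finally, $1-\theta^{N_k}\ge\frac12\min\{1,\varepsilon N_k\}$ and $y_k=O(N_k)$. Hence (S3) gives $\Gamma_k\le B(N_k)+O(a)$. Proposition 1(a) supplies the protocols.

**Necessity.** Assume that the sequence is attainable. Take $c_0=1/2$ and $a=\varepsilon c_0$. Then (S3) gives
$$B(N_k)\le\Lambda(a,aN_k)\le a(\log N_k+2).$$

For any schedule, now put $t_i=u_i/c_0$. The inequality $\log(1+w)\ge w/(1+w)$ gives
$$\Lambda(a,c_0)-\Lambda(a,u_k)\ge a\log\frac1{\varepsilon+t_k},$$
$$\Phi_\theta(u,v)=\int_0^v\log\frac{u-w}{\theta u-w}\,dw\ge\varepsilon u\log\frac u{u-v}.$$
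For each $j\ge2$, take $\varepsilon=1/j$ and $m$ sufficiently large. Proposition 1(b) then gives a nonincreasing sequence, starting at $t_0=1$, such that
$$\log\frac1{\varepsilon+t_k}+\sum_{i=1}^kt_{i-1}\log\frac{t_{i-1}}{t_{i-1}-t_i}\le\log N_k+C+3\qquad(k\le j).$$
A summand with $t_{i-1}=0$ is read as zero.

Let $j\to\infty$ along a subsequence on which every $t_i$ converges. All summands are nonnegative, so the inequality forces the limits to be positive and strictly decreasing. For the limiting sequence, define
$$\delta_i=1-\frac{t_i}{t_{i-1}},\qquad d_i=t_{i-1}\log\frac1{\delta_i},\qquad T_k=d_1+\dots+d_k .$$
The limiting inequality is
$$\frac1{N_k}\le e^{C+3}\,t_k\,e^{-T_k}.\tag{S16}$$

Since $\log(1/\delta_i)\ge1-\delta_i$, we have $d_i\ge t_i$. Hence $T_k\ge kt_k$, and
$$t_k\log k\le t_k\log(1/t_k)+d_kT_k .$$
If $\delta_k\le\sqrt{t_k}$, then $t_k\log(1/t_k)\le2d_k$. Otherwise,
$$t_k\log(1/t_k)\le\delta_k\sqrt{t_k}\log(1/t_k)\le2\delta_kt_k^{1/4}\le2(t_{k-1}-t_k)\,t_{k-1}^{-3/4}.$$
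Combining these estimates with (S16), and comparing sums of decreasing functions with integrals, we obtain
$$\begin{aligned}
e^{-C-3}\sum_k\frac{\log k}{N_k}&\le\sum_kd_k(2+T_k)e^{-T_k}+2\sum_k(t_{k-1}-t_k)\,t_{k-1}^{-3/4}\\
&\le\int_0^\infty(2+y)e^{-y}\,dy+2\int_0^1t^{-3/4}\,dt=11 .
\end{aligned}$$
The series therefore converges. ∎
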